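# Mesh Optimality: Data and Pipeline Parallelism Attain the Minimax Training Time of Smooth Layered Networks up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Large networks are trained on a 2D mesh of data-parallel replicas and pipeline stages. Slow interconnects have motivated many departures from the synchronous mesh, including stale updates, sparse averaging, compression and dynamic routing. We determine, up to a logarithm, how much all such methods can gain in the worst case. We consider identical devices with limited bandwidth and latency, each able to evaluate any layer of a deep network as a black box. The goal is an $\varepsilon$-stationary point of an $L$-smooth nonconvex loss with initial gap $\Delta$ and bounded gradient variance. For sufficiently wide layers, we prove that *every randomized algorithm*, with arbitrary messages and arbitrary placement of work, needs time $\Omega(\Phi^\star L\Delta/\varepsilon^2)$. Here $\Phi^\star$ is the explicit cost of one minibatch step on the best-shaped synchronous mesh. On numerically stable networks, which include our hard instances, that mesh matches the bound up to one logarithmic factor. We deduce how many devices a given bandwidth can use efficiently, and a floor on training time that no number of devices removes.

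## 1 Introduction

Distributed training splits work along two axes. Data Parallelism (DP) divides the samples among replicas of the model, and Pipeline Parallelism (PP) divides the layers among stages (Huang et al., 2019). Their combination is a *2D mesh*. DP moves weights and PP moves activations, so both axes suffer on slow links.

Many methods reduce this cost. They synchronize rarely (Douillard et al., 2023), average a few coordinates at a time (Beton et al., 2025), compress activations (Wang et al., 2022), accept stale gradients (Narayanan et al., 2019; Ajanthan et al., 2025), or reassign devices during training (Ryabinin et al., 2023). AsyncMesh (Ajanthan et al., 2026) makes both axes asynchronous and matches synchronous training in experiments. Its analysis treats the DP axis, ties the learning rate to the fraction of averaged coordinates, and leaves open whether that relation is tight.

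Behind this lies a broader question. *Given the devices and their links, how fast can any method train a deep network, and is a mesh the right way to organize them?*

A lower bound for one axis cannot answer it, because the two kinds of traffic can be traded. A device receives fewer weights if it serves few layers, and fewer activations if it serves many. It may also recompute what it does not receive, change its role over time, or receive arbitrary encodings of everything its peers know. We allow all of these strategies and show that, in the worst case, they gain at most a logarithmic factor over a synchronous mesh of the right shape.

We make three contributions.

- We prove a lower bound on training time for **all randomized algorithms** with black-box access to layers. It assumes smoothness, bounded variance and sufficiently wide layers. It holds for every bandwidth, latency, noise level and number of devices, and has no logarithmic loss. To our knowledge, it is the first such bound covering DP and PP jointly.
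- We show that synchronous SGD on the best mesh attains this bound on numerically stable networks, up to the number of bits used per transmitted coordinate.
- We derive scaling limits in this model. At constant latency, the number of devices that admit linear speed-up is the **product** of the DP limit and the PP limit, capped by the critical batch size.

## 2 Preliminaries

We define the training problem and the class of algorithms, and then recall the cost of each axis of a synchronous mesh.

### 2.1 Problem Setup: Layered Networks on Limited Links

A network has $D\ge3$ differentiable layers,
$$x_{j+1}=f_j(w_j,x_j;\xi),\qquad j=0,\dots,D-1,$$
with weights $w_j\in\mathbb R^d$, activations $x_j\in\mathbb R^k$, $x_0=0$, and data sample $\xi$. The loss $F(W;\xi)$ is the first coordinate of $x_D$, where $W=(w_0,\dots,w_{D-1})$. Let $F(W)=\mathbb E_\xi F(W;\xi)$. We seek $\hat W$ with $\mathbb E\|\nabla F(\hat W)\|^2\le\varepsilon^2$ under the standard assumptions:

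- **(A1)** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.
- **(A2)** $\nabla F(W;\xi)$ is unbiased for $\nabla F(W)$, with variance at most $\sigma^2$.

Finite messages require some tolerance to rounding. We express it through a parameter $\Lambda\ge1$, which enters only logarithmically.

- **(A3)** For any $W$ and $\xi$, run backpropagation while adding an arbitrary vector of norm at most $1/\Lambda$ to each activation and each error signal. Then the activations have norm at most $\Lambda(1+\|W\|)$. The error signals and the computed gradient have norm at most $\Lambda$. The computed gradient is within $\varepsilon/8$ of $\nabla F(W;\xi)$.

**Algorithms.** There are $M$ devices. They share a random seed and the whole dataset, and have unlimited memory. The bandwidth $B$ and latency $\tau$ are positive integers. In step $\nu=1,2,\dots$, each device does the following.

1. It receives $B$ bits. These may be *any* function of the seed and of the answers obtained by all devices up to step $\nu-\tau$.
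2. It makes one *query* $(j,w,x,e,\xi)$, chosen from the seed and its own messages and past answers. The answer is $f_j(w,x;\xi)$ together with $e^\top\partial_wf_j$ and $e^\top\partial_xf_j$.

All other computation is free, and a device may idle. After $T$ steps, the output may be any function of the seed and of all answers. No barrier or fixed assignment of layers is imposed, so the model contains the methods of Section 1.

We write
$$N=\frac{L\Delta}{\varepsilon^2},\qquad b=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\varepsilon^2}\Big\rceil\Big\},\qquad \kappa=\frac kB,\qquad\gamma=\frac dB .$$
Thus $b$ is the critical batch size, and SGD with this batch size takes order $N$ iterations. At one bit per coordinate, $\kappa$ and $\gamma$ are the times needed to receive one activation and one layer of weights.

### 2.2 Pipeline Parallelism

Consider $m$ pipes of $P$ stages each. A stage serves about $D/P$ layers and $b/m$ samples per iteration. With the GPipe schedule (Huang et al., 2019), computation takes order $Db/(Pm)+D$ steps. If $P>1$, streaming the activations costs $b\kappa/m$, and crossing the pipe costs $P(\kappa+\tau)$.

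### 2.3 Data Parallelism

If $m>1$, the replicas of each stage average their gradients. A bandwidth-optimal all-reduce (Patarasuk and Yuan, 2009) costs order $D\gamma/P+\tau$ on a fully connected network. The cost of one iteration is therefore
$$\Phi(P,m)=\frac{Db}{Pm}+D+\mathbf 1_{P>1}\Big(\frac{b\kappa}{m}+P(\kappa+\tau)\Big)+\mathbf 1_{m>1}\Big(\frac{D\gamma}{P}+\tau\Big).$$
The best mesh has cost
$$\Phi^\star=\min\{\Phi(P,m):\ P,m\in\mathbb N,\ P\le D,\ Pm\le M\}.$$

## 3 Our Result: Optimality of the 2D Mesh

We describe the hard network informally and then state the theorems. Complete proofs are in Appendix A.

### 3.1 A Network that Forces Both Kinds of Traffic

Training the hard network proceeds in $\Theta(N)$ rounds, each protected by random sign vectors.

- Each middle layer has a fresh *key* of length $\Theta(d)$ per round. One sample reveals only a $\Theta(1/b)$ fraction of it.
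- Each activation carries a *tag* of length $\Theta(k)$. A layer reveals new secrets only if it is shown a valid tag.
- A tag also certifies a counter, which records how many earlier layers were evaluated at weights close to their keys.
- If the counter is large, the last layer reveals a $\Theta(1/b)$ fraction of the *code* that starts the next round.

The counter is needed because the loss must be smooth. No single layer may have a decisive effect, so the network can only insist on a constant fraction of the keys.

### 3.2 Theoretical Guarantees

**Theorem 1 (No algorithm beats the best mesh).** *There are universal constants $c_0,C_0>0$ with the following property. Suppose that*
$$N\ge C_0,\qquad k\ge C_0\log(MDbN),\qquad d\ge C_0Nb\log(MDbN).$$
*Then, for every algorithm that runs for $T\le c_0N\Phi^\star$ steps, there is a network satisfying (A1) and (A2) on which $\mathbb E\|\nabla F(\hat W)\|^2>\varepsilon^2$. This network also satisfies (A3), with $\Lambda$ bounded by a universal polynomial in $D,d,k,L^{\pm1},\varepsilon^{\pm1}$.*

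*Proof outline.* Up to a constant factor, a device pays one received bit for each secret bit that it uses without having obtained it from its own queries. In a given round, let $g$ be the largest number of keys used by one device. Every useful sample then visits $\Omega(D/g)$ devices, which forces the PP cost of a mesh with $P\approx D/g$ stages. The device with $g$ keys either receives them, which forces the DP cost, or computes them, which forces the cost of a single pipe. See Appendices A.1–A.6.

**Theorem 2 (The synchronous mesh attains the bound).** *Assume (A1)–(A3), $N\ge1$ and $d\ge b$, and let*
$$\beta=\log(2+D+d+k+\Lambda+\Delta+L+L^{-1}+\varepsilon+\varepsilon^{-1}).$$
*Minibatch SGD on a synchronous mesh achieves $\mathbb E\|\nabla F(\hat W)\|^2\le\varepsilon^2$ in $O(\beta N\Phi^\star)$ steps. It uses point-to-point messages on a fixed schedule, and each device sends and receives at most $B$ bits per step.*

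*Proof outline.* We round every transmitted coordinate to $O(\beta)$ bits and apply the usual descent inequality. See Appendix A.7.

Under the conditions of Theorem 1, and for $\Lambda$ at least the polynomial given there, the minimax training time therefore lies between $\Omega(N\Phi^\star)$ and $O(\beta N\Phi^\star)$.

## 4 Related Work

**Lower Bounds for DP.** Woodworth et al. (2021) show that, for convex problems with intermittent communication, the better of accelerated minibatch SGD and accelerated single-machine SGD is nearly optimal. Tyurin (2025, 2026) proves nonconvex lower bounds under limited bandwidth, for zero-respecting algorithms whose sparsifiers choose coordinates independently of the data. The second paper treats general graphs and asks for an extension to all compressors and algorithms. For $D=3$, our bound is $\Omega(N\min\{b,\ b/M+1+\gamma+\tau\})$. This gives such an extension for uniform networks, in higher dimension. Alistarh and Korhonen (2020) bound the total bits needed for distributed convex problems. None of these works lets devices divide the layers.

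**Lower Bounds for PP.** Colin et al. (2019) study layer-wise oracles and prove an $\Omega(DN)$ bound for smooth nonconvex objectives. They assume exact gradients, algorithms confined to linear spans, and free communication. Their bound corresponds to the term $D$ in $\Phi$. Recent analyses of stale pipelines (Ilin and Richtárik, 2026) and delayed sparse averaging (Maziane et al., 2026) give guarantees for particular methods.

**Hybrid Parallelism.** The trade-off between moving weights and moving activations is familiar from cost models (Gholami et al., 2018; Erdil and Schneider-Joseph, 2024). Communication lower bounds such as that of Irony et al. (2004) concern schedules of a prescribed computation. Theorem 1 also lets the algorithm choose what to compute and how to encode it.

**Proof Techniques.** Chains of hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Charging used secrets to received bits follows the idea of random-oracle pebbling arguments (Dwork et al., 2005; Blocki et al., 2018), and our tags play the role of message authentication codes. The new ingredients are a smooth, bounded-variance network that implements these mechanisms, and the reduction of an arbitrary execution to a mesh shape.

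## 5 Implications

All statements about algorithms in this section assume the conditions of Theorem 1 and concern the worst case.

### 5.1 Varying the Number of Devices

One device has cost $\Theta(Db)$ per iteration, so linear speed-up corresponds to $\Phi^\star=O(Db/M)$.

**Corollary 1 (The two axes multiply).** *Let*
$$M^\star=\min\Big\{b,\ \Big(1+\frac{D}{1+\kappa}\Big)\Big(1+\frac b\gamma\Big)\Big\}.$$
*If $\Phi^\star\le A\,Db/M$ for some $A\ge1$, then $M\le2A^3M^\star$. Conversely, if $\tau=O(1)$ and $M\le M^\star$, then $\Phi^\star=O(Db/M)$.*

*Proof.* Suppose $\Phi(P,m)\le ADb/M\le ADb/(Pm)$. The first two terms of $\Phi$ give $M\le APm$ and $M\le Ab$. If $P>1$, then $P\le\min\{D,AD/\kappa\}\le2AD/(1+\kappa)$. If $m>1$, then $m\le Ab/\gamma$. Together these give the first claim.

For the converse, take $P=\min\{M,\max\{1,\lfloor D/(1+\kappa)\rfloor\}\}$, so that $M/P\le3(1+b/\gamma)$. Take $m=\lfloor M/P\rfloor$ if $\gamma\le b$, and $m=1$ otherwise. Then $Pm=\Theta(M)$. Also, $P>1$ implies $P(1+\kappa)\le D$, and $m>1$ implies $m\le6b/\gamma$. Since $M\le b$, every term of $\Phi(P,m)$ is $O(Db/M)$. ∎

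When $1\le\kappa\le D$ and $D/\kappa\le\gamma\le b$, this gives $M^\star\asymp DbB^2/(kd)$. The number of efficiently usable devices then grows with the *square* of the bandwidth, whereas each axis alone gives linear growth.

**Corollary 2 (A floor that more devices cannot remove).** *Suppose $\gamma\le b$ and $\kappa+\tau\le D\gamma$. For every $M$,*
$$\Phi^\star=\Omega\Big(D+\gamma+\sqrt{D\gamma(\kappa+\tau)}\Big),$$
*and this order is attained when $M\ge Db$.*

*Proof.* Since $\gamma\le b$, every mesh has $\Phi\ge D+D\gamma/P$. For $P=1$, use $D\gamma\ge\sqrt{D\gamma(\kappa+\tau)}$. For $P>1$, add the term $P(\kappa+\tau)$ and apply the arithmetic–geometric mean inequality. For attainment, take $m=b$ and $P=\min\{D,\lceil\sqrt{D\gamma/(\kappa+\tau)}\rceil\}$. ∎

### 5.2 Varying the Subset Size

Regard each stage of a $P\times m$ mesh as one layer, so that $D=P\ge3$ and $M=Pm$. AsyncMesh with subset fraction $p$ receives $O(k+pd)$ numbers per device per step. Suppose each number takes $\beta_0$ bits. By Theorem 1 and Corollary 1, any method with this traffic has linear speed-up only if
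$$m=O\big(1+\beta_0\,b\,(p+k/d)\big).$$

Ajanthan et al. (2026) require a learning rate $\eta=O(p/L)$ for small $p$. At the usual learning rate for linear speed-up, $\eta\asymp m/(bL)$, this asks for $p=\Omega(m/b)$. Hence, when $k\le pd$ and $m$ exceeds a large constant, no delay correction or compressor lowers that requirement by more than a factor $O(\beta_0)$.

## 6 Conclusion

For wide, smooth and numerically stable layered networks, a synchronous 2D mesh is minimax optimal up to one logarithmic factor among all algorithms with black-box access to layers. This does not conflict with the measured benefits of asynchrony and compression. Constant and logarithmic factors matter in practice, and real networks need not be worst cases. The theorem shows that larger guaranteed gains must use structure beyond (A1)–(A3). Our model treats layers as indivisible and devices as identical, so tensor parallelism and heterogeneous hardware remain outside its scope.

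## Appendix A: Proofs

### A.1 Setup and Notations

All hidden constants are universal. Let $n=D-2$, so that layers $1,\dots,n$ are the middle layers. The construction has $K$ rounds and $S$ samples, and $\xi=s$ is uniform on $[S]$. In A.6 we choose $K=\Theta(N)$ and $S=\Theta(b)$, with $K\le N$ and $S\le b$. For a large constant $C$, set
$$r_0=\lceil C\log(MDbN)\rceil,\qquad r=\lfloor d/S\rfloor,\qquad k'=k-r_0-3 .$$
For $C_0$ large enough, the width assumptions give $KSr_0\le d$, $r\ge r_0$, $Sr\ge d/2$ and $k'\ge\max\{r_0,k/2\}$.

**Secrets.** For each round $t\in[K]$ and each $s\in[S]$, draw the following independent uniform sign vectors.

- Code pieces $u_{t,s}\in\{\pm1\}^{r_0}$. Their concatenation over $s$ is the code $u_t$.
- Key pieces $v_{t,j,s}\in\{\pm1\}^{r}$, for $j\in[n]$. Their concatenation over $s$ is the key $v_{t,j}$.
- Tags $\zeta_{t,s,j,q}\in\{\pm1\}^{k'}$, for $j\in[n+1]$ and $q\in\{0,\dots,24n\}$.

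Each piece or tag is one *secret*. There are $J\le24KSD^2$ secrets, each of length at least $r_0$.

**Weights.** Layer $0$ has weights $\rho_1,\dots,\rho_K\in\mathbb R^{Sr_0}$, and layer $j\in[n]$ has weights $z_j\in\mathbb R^{Sr}$. They are split into pieces $\rho_{t,s}$ and $z_{j,s}$ in the same way as the secrets. All other weight coordinates are ignored. With $|\cdot|^2$ denoting the mean square of the coordinates, we use the norm
$$\|W\|^2=\sum_t|\rho_t|^2+\frac1n\sum_j|z_j|^2$$
and take gradients in its inner product. Rescaling the coordinates inside each layer makes this norm Euclidean.

**Scalar functions.** Let $\operatorname{cor}(z,v)$ be the mean of $v_l\tanh z_l$ over the coordinates $l$. Let $R$ be the even function with $R(0)=0$ and $R'(x)=\min\{1,(x-2)_+\}$ for $x\ge0$. Let $\bar R$ be its mean over coordinates. Define
$$\chi(x)=\begin{cases}0,&x\le1/2,\\ \sin^2\big(2\pi(x-1/2)\big),&1/2\le x\le3/4,\\ 1,&x\ge3/4.\end{cases}$$
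Its derivative is Lipschitz and satisfies
$$\chi'=4\pi\sqrt{\chi(1-\chi)}\le2\pi.\tag{1}$$

### A.2 The Loss Has No Early Stationary Point

Define
$$Y_t=\operatorname{cor}(\rho_t,u_t),\qquad\chi_t=\chi(Y_t),\qquad a_t=1-\chi_t-\sum_{i<t}(1-\chi_i),\qquad\omega_t=\chi(\chi(a_t)),$$
$$Z_{t,j}=\operatorname{cor}(z_j,v_{t,j}),\qquad H_t=\frac1n\sum_j\chi(Z_{t,j}).$$
If $a_t>1/2$, then $\chi_t<1/2$ and $\chi_i>1/2$ for all $i<t$. Hence at most one round has $a_t>1/2$, and we call it *active*.

The loss on sample $s$ is
$$F_s=\sum_t\big(\bar R(\rho_t)-120\chi_t\big)+\frac1n\sum_j\bar R(z_j)-\sum_t\omega_tG_{t,s},$$
where
$$G_{t,s}=\frac1n\sum_j\operatorname{cor}(z_{j,s},v_{t,j,s})+\chi(H_t)\big(1+\operatorname{cor}(\rho_{t,s},u_{t,s})\big).$$
The mean $F$ of the $F_s$ has the same form, with $G_{t,s}$ replaced by
$$G_t=\frac1n\sum_jZ_{t,j}+\chi(H_t)(1+Y_t)\in[-1,3].$$

**Lemma 1.** *For every value of the secrets:*

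*(a) $F$ is $L_0$-smooth for a universal $L_0$, and $F(0)-\inf F\le123K$.*

*(b) $\|\nabla F_s-\nabla F\|^2=O(S)$, and $F_s=F$ if $S=1$.*

*(c) If $Y_K\le1/2$, then $\|\nabla F\|\ge1/1400$.*

*Proof.* (a) Call a function *tame* if its value, its gradient and the Lipschitz constant of its gradient are all $O(1)$. The product of two tame functions is tame, and so is $\chi$ of a tame function. In our norm, $Y_t$, $\chi_t$, $\frac1n\sum_jZ_{t,j}$ and $H_t$ are tame. Hence $G_t$ is tame.

The regularizers, $\sum_t\chi_t$ and $a_t$ are sums of smooth functions of separate blocks, so they are $O(1)$-smooth. By (1),
$$\|\nabla a_t\|^2\le16\pi^2\sum_{i\le t}\chi_i(1-\chi_i)\le16\pi^2(1-a_t).$$
This is $O(1)$ wherever $a_t\ge1/2$, so $\omega_t$ is tame. The gradients of the terms $\omega_tG_t$ vanish outside the disjoint sets $\{a_t>1/2\}$. Their sum is therefore $O(1)$-smooth. Finally, $F(0)=0$ and $F\ge-120K-3$.

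(b) Only the active round contributes to $F_s-F$. The correlation on a single piece lies in $[-1,1]$ and has gradient norm at most $\sqrt S$. The claim follows from the product rule.

(c) Let $\theta=1/200$, which is less than $\tanh'(3)$. Regard $F$ as a function of the $\chi_t$, and let
$$\mu_t=120+\sum_iG_i\frac{\partial\omega_i}{\partial\chi_t}.$$
At most one summand is nonzero, so $\mu_t\ge120-12\pi^2\ge1$. For each coordinate $l$,
$$-u_{t,l}(\nabla_{\rho_t}F)_l=-R'(u_{t,l}\rho_{t,l})+\tanh'(\rho_{t,l})\big[\mu_t\chi'(Y_t)+\omega_t\chi(H_t)\big].$$

If $Y_t\le3/4$, at least a tenth of the coordinates satisfy $u_{t,l}\rho_{t,l}\le2$, because $\tanh2>0.96$. On such a coordinate both terms on the right are nonnegative. Moreover, either $-R'=1$ or $\tanh'\ge\theta$. Since $\theta(2\pi+1)<1$, we obtain
$$|\nabla_{\rho_t}F|^2\ge\frac{\theta^2}{10}\big(\chi'(Y_t)+\omega_t\chi(H_t)\big)^2\qquad\text{whenever }Y_t\le3/4.\tag{2}$$

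We may assume $\|\nabla F\|\le\theta$. Since $\chi'$ vanishes above $3/4$, (2) gives $\sum_t\chi'(Y_t)^2\le10$. By (1),
$$\sum_t\min\{\chi_t,1-\chi_t\}\le\frac{10}{8\pi^2}<\frac14 .$$
Let $t$ be the first index with $\chi_t\le1/2$, which exists because $\chi_K=0$. Then $a_t\ge3/4$, $\omega_t=1$ and $Y_t<3/4$.

If $H_t\ge3/4$, then (2) gives $\|\nabla F\|^2\ge\theta^2/10$. Otherwise, at least a quarter of the middle layers have $Z_{t,j}<3/4$. For these layers,
$$-v_{t,j,l}(\nabla_{z_j}F)_l=-R'(v_{t,j,l}z_{j,l})+\tanh'(z_{j,l})\big[1+\chi'(H_t)\chi'(Z_{t,j})(1+Y_t)\big].$$
As before, this is at least $\theta$ on a tenth of the coordinates. Thus $\|\nabla F\|^2\ge\theta^2/40$. In all cases $\|\nabla F\|\ge\theta/7$. ∎

### A.3 A Stable Network Computes the Loss

An activation is $x=(o,\alpha,c,y,h)\in\mathbb R^3\times\mathbb R^{r_0}\times\mathbb R^{k'}$. Here $o$ is the running loss, $c$ is the counter and $h$ carries the tag. Let $\varphi(x)=\cos^2(\pi x/2)$ for $|x|\le1$, and $\varphi(x)=0$ otherwise. Fix a sample $s$.

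**Layer 0** sets $\psi_t=\chi(2D\chi(a_t))$ and outputs
$$o=\sum_t\big(\bar R(\rho_t)-120\chi_t\big),\qquad\alpha=\sum_t\chi(a_t),\qquad c=0,$$
$$y=\sum_t\psi_t\tanh(\rho_{t,s}),\qquad h=\sum_t\psi_t\,\zeta_{t,s,1,0}.$$

Every later layer $j\in[n+1]$ first checks its input by computing, for each round $t$,
$$V_t=\chi(2D\alpha-j)\;\chi\Big(\sum_q\chi\big(3\operatorname{cor}(h,\zeta_{t,s,j,q})\big)\,\chi\big(2-|c-q|\big)\Big).$$

**Layer $j\in[n]$** passes on $\alpha$ and $y$ unchanged, and outputs
$$o'=o+\frac1n\bar R(z_j)-\frac{\chi(\alpha)}n\sum_tV_t\operatorname{cor}(z_{j,s},v_{t,j,s}),\qquad c'=c+24\sum_tV_t\,\chi(Z_{t,j}),$$
$$h'=\sum_tV_t\sum_q\varphi\big(c+24\chi(Z_{t,j})-q\big)\,\zeta_{t,s,j+1,q}.$$

**Layer $n+1$** outputs the following value, padded with zeros:
$$o-\chi(\alpha)\,\chi\Big(\frac c{24n}\Big)\sum_tV_t\Big(1+\frac{\langle y,u_{t,s}\rangle}{r_0}\Big).$$

All layers are continuously differentiable. Call the tags *separated* if $|\langle\zeta,\zeta'\rangle|\le k'/10$ for every two distinct tags. Below, $\mathrm{poly}$ denotes a universal polynomial in $D,d,k$.

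**Lemma 2.** *If the tags are separated, the network computes $F_s$. Under perturbations of size $\delta\le1/\mathrm{poly}$ as in (A3), the computed gradient changes by at most $\mathrm{poly}\cdot\delta$. The norm bounds of (A3) hold with $\Lambda=\mathrm{poly}$.*

*Proof.* Let $t$ be the active round. If there is none, then $\alpha=0$ and $t$ may be arbitrary. We show by induction on $j$ that
$$V_{t'}=\chi(2D\alpha-j)\,\mathbf 1_{t'=t}\quad\text{for all }t'\tag{3}$$
at every input within distance $1/(10D)$ of the true input of layer $j$.

If the true input has $2D\alpha-j<1/4$, both sides of (3) vanish on this neighborhood.

Otherwise $\chi(2D\alpha-i)=1$ for all $i<j$. By induction, $h=\sum_q\varphi(c-q)\zeta_{t,s,j,q}$ with $c\in[0,24n]$. This is a convex combination of two tags $\zeta,\zeta'$. The heavier one, $\zeta$, has an index $q$ with $|c-q|\le1/2$. Since the entries of the tags are signs,
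$$\tanh h=A\zeta+A'\zeta',\qquad A\ge A'\ge0,\qquad A+A'=\tanh1 .$$
By separation, $\operatorname{cor}(h,\zeta)\ge0.34$, and the correlation with each tag of another round is at most $0.08$. On the neighborhood, these correlations stay above $1/4$ and below $1/6$ respectively, and $|c-q|$ stays below $5/4$. This proves (3).

If $\chi(\alpha)=0$, all $\omega_{t'}$ vanish and the output is $F_s$. Otherwise $\alpha>1/2$, and (3) gives $V_t=1$ in every layer. Then $\chi(\alpha)=\omega_t$, $y=\tanh(\rho_{t,s})$, and the final counter is $24nH_t$. The output is again $F_s$.

For stability, substitute (3) into the layers. The resulting layers do not read $h$. The middle ones copy $\alpha$ and $y$, and add functions of $(\alpha,z_j)$ to $o$ and $c$. Thus every composition of consecutive layers has derivatives whose size and Lipschitz constant are at most $\mathrm{poly}$ near the true trajectory.

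Perturbations of size $\delta$ therefore move each activation by at most $\mathrm{poly}\cdot\delta$. For $\delta\le1/\mathrm{poly}$, the activations stay where (3) holds. The error signals and the gradient then also move by at most $\mathrm{poly}\cdot\delta$. The norm bounds follow because $R$ is Lipschitz and all other terms are bounded. ∎

### A.4 Secrets Cost Bandwidth

A query **hits** a secret in the following cases.

- A layer-$0$ query hits $u_{t,s'}$ if $\operatorname{cor}(\rho_{t,s'},u_{t,s'})>1/8$.
- A layer-$j$ query, with $j\in[n]$, hits $v_{t,j,s'}$ if $\operatorname{cor}(z_{j,s'},v_{t,j,s'})>1/8$.
- A layer-$j$ query with sample $s$ hits $\zeta_{t,s,j,q}$ if $\operatorname{cor}(h,\zeta_{t,s,j,q})>1/8$.

By Hoeffding's inequality, a fixed query hits a given secret of length $\lambda$ with probability at most $e^{-\lambda/128}$.

A query **holds** a code or key if it hits at least $S/4$ of its pieces. If it does not, the corresponding $Y_t$ or $Z_{t,j}$ is below $1/4+1/8<1/2$.

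A query with sample $s$ **opens** the following secrets.

- **(O1)** It opens every secret it hits, and all pieces of every code or key it holds.
- **(O2)** At layer $0$, it opens $\zeta_{t,s,1,0}$ if $t=1$ or if it holds $u_{t-1}$.
- **(O3)** At layer $j\in[n]$, if it hits $\zeta_{t,s,j,q}$, it opens $v_{t,j,s}$ and all $\zeta_{t,s,j+1,q'}$ with $q'\le q+2+24\cdot\mathbf 1\{\text{it holds }v_{t,j}\}$.
- **(O4)** At layer $n+1$, if it hits some $\zeta_{t,s,n+1,q}$ with $q\ge12n-1$, it opens $u_{t,s}$.

**Lemma 3.** *The answer to a query is unchanged if every secret that it does not open is replaced by zero.*

*Proof.* We check that the layer is unchanged in a neighborhood of the query.

At layer $0$, $\chi_t$ vanishes near the query unless $u_t$ is held. For $t>1$, $\psi_t\ne0$ requires $\chi_{t-1}>1/2$.

At later layers, a tag that is not hit contributes zero to $V_t$ near the query, since $3/8<1/2$. So $V_t$ vanishes near the query unless a round-$t$ tag with $|c-q|\le3/2$ is hit. Likewise, $\chi(Z_{t,j})$ vanishes near the query unless $v_{t,j}$ is held.

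An output tag can therefore have a nonzero coefficient nearby only if $q'\le q+5/2+24\cdot\mathbf 1\{\text{held}\}$. In the last layer, $u_{t,s}$ can matter only if $c\ge12n$, which gives $q\ge12n-3/2$. Since the indices are integers, these are the conditions in (O3) and (O4). ∎

Now consider one deterministic procedure that makes at most $MT+1$ queries in sequence. A hit is *blind* if no earlier query opened that secret.

**Lemma 4.** *Let $X$ be the total length of the blindly hit secrets. Then*
$$\mathbb E\big[e^{X/256}\mathbf 1_{X>0}\big]\le\delta_0:=\exp\big((MT+1)Je^{-r_0/256}\big)-1 .$$

*Proof.* Fix a nonempty list $\mathcal L$ of pairs (query number, name of a secret), and define a modified run. Hits on previously opened secrets are determined truthfully. An unopened secret is declared hit exactly when the pair belongs to $\mathcal L$. The opened set is computed from these hits by (O1)–(O4). The answer is computed with all secrets outside that set replaced by zero.

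The modified run never inspects an unopened secret. Given its past, the unopened secrets are therefore independent and uniform. So the probability that every pair in $\mathcal L$ is a real hit on an unopened secret is at most $\prod_{\mathcal L}e^{-\lambda/128}$, where $\lambda$ is the length of the secret in the pair.

If the blind hits of the true run are exactly $\mathcal L$, the two runs coincide by Lemma 3. Hence that event has probability at most the same product. Summing over $\mathcal L$,
$$\mathbb E\big[e^{X/256}\mathbf 1_{X>0}\big]\le\sum_{\mathcal L\neq\emptyset}\prod_{\mathcal L}e^{-\lambda/256}\le\big(1+e^{-r_0/256}\big)^{(MT+1)J}-1\le\delta_0.\qquad∎$$

We return to the distributed algorithm. A device **imports** a secret when its query hits that secret and none of its own earlier queries opened it.

**Lemma 5.** *Let $T\le2NDb$. With probability at least $3/4$, all of the following hold.*

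*(a) For every device and all $0\le\nu_0<\nu_1\le T$, consider the secrets that no device has opened by step $\nu_0$ and that this device imports during $(\nu_0,\nu_1]$. Their total length is at most $256B(\nu_1-\nu_0-\tau)_+$.*

*(b) The output, viewed as a layer-$0$ query, hits only secrets opened by step $T$.*

*(c) The tags are separated.*

*Proof.* Fix the seed, a device and the two times, and put $I=B(\nu_1-\nu_0-\tau)_+$. The messages that the device receives up to step $\nu_0+\tau$ are determined by the answers up to step $\nu_0$. Its remaining messages up to step $\nu_1$ contain $I$ bits.

For each of the $2^I$ values of these bits, define a procedure. It simulates all devices up to step $\nu_0$. It then simulates this device alone up to step $\nu_1$, using the given bits. For the true value of the bits, every import counted in (a) is a blind hit of the procedure.

By Lemma 4, each procedure has $X>256I$ with probability at most $\delta_0e^{-I}$. A union bound over the bits, the device and the times shows that (a) fails with probability at most $MT^2\delta_0$.

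For (b), apply Lemma 4 to a simulation of the whole algorithm followed by a query at its output. The failure probability is at most $\delta_0$. By Hoeffding's inequality, (c) fails with probability at most $2J^2e^{-k'/200}$. The three probabilities sum to at most $1/4$ when the constant in $r_0$ is large enough. ∎

### A.5 Every Round Costs One Mesh Iteration

We work on the event of Lemma 5. Taking $\nu_1=\nu_0+1$ in part (a), and using $\tau\ge1$, gives
$$\text{every secret that is hit was opened by some device at an earlier step.}\tag{4}$$
Let $T_0=0$. Let $T_t$ be the first step by which at least $S/4$ pieces of $u_t$ have been opened.

**Lemma 6.** *If $T_t\le T$, then $T_{t-1}<T_t$ and $\ell:=T_t-T_{t-1}=\Omega(\Phi^\star)$.*

*Proof.* **Step 1: The secrets of the round are fresh.** Consider the first step at which a round-$t$ secret is opened. By (4), no query at that step hits a round-$t$ secret, so the opening uses (O2). If $t>1$, the query holds $u_{t-1}$, and (4) shows that the step is later than $T_{t-1}$.

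Thus no round-$t$ secret is opened by step $T_{t-1}$. We call the interval $(T_{t-1},T_t]$ the round. By Lemma 5(a),
$$\text{each device imports round-}t\text{ secrets of total length at most }256B(\ell-\tau)_+\text{ in the round.}\tag{5}$$

**Step 2: Tracing a tag.** Suppose a query $Q$ in the round, made by device $i$, hits $\zeta=\zeta_{t,s,j,q}$. Consider the first query of device $i$ that opened $\zeta$. There are two possibilities.

- It is a layer-$(j-1)$ query. We take it as the predecessor of $Q$.
- It hit $\zeta$, so device $i$ imported $\zeta$. We take as predecessor an earliest query of any device that opened $\zeta$, and call this link a *hop*. By (4), this predecessor is also a layer-$(j-1)$ query.

In both cases the predecessor uses sample $s$, lies in the round, and is strictly earlier than $Q$.

For a hop, apply Lemma 5(a) from the step before the predecessor to the step of $Q$. The two queries are at least $\tau-1+k'/(256B)$ steps apart, and also at least one step apart. So a hop takes $\Omega(\kappa+\tau)$ steps.

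If $j=1$, then $q=0$ by (O2). If $j>1$, then by (O3) the predecessor hits a tag $\zeta_{t,s,j-1,q^-}$ with
$$q\le q^-+2+24\cdot\mathbf 1\{\text{the predecessor holds }v_{t,j-1}\},\tag{6}$$
and we continue from that tag. This produces a *chain* with one query at each layer $0,\dots,j$, at increasing times. The device changes only at hops.

**Step 3: Complete chains.** By (4), no query up to step $T_t$ holds $u_t$. The pieces of $u_t$ opened by then were therefore first opened through (O4). So at least $S/4$ samples have a *complete* chain, which ends at layer $n+1$ with $q\ge12n-1$. Fix one such chain for each of these samples. Counting their queries gives
$$\ell\ge D,\qquad M\ell\ge SD/4.\tag{7}$$

Summing (6) along a complete chain shows that at least $(10n-1)/24\ge3n/8$ of its middle queries hold their round-$t$ key. Call a middle layer *deep* if $j\ge n/8$. At least $n/4$ of these queries are at deep layers.

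**Step 4: The number of stages.** Let $g\ge1$ be the largest number of deep round-$t$ keys that one device holds in the course of the round. Set
$$P=\Big\lceil\frac n{4g}\Big\rceil,\qquad m=\Big\lfloor\frac MP\Big\rfloor .$$
Every complete chain visits at least $P$ devices. Hence $P\le\min\{M,D\}$ and $Pm\ge M/2$. Also $g\ge D/(12P)$.

Every complete chain has at least $P-1$ hops, and all these hops import distinct tags. The duration of a hop and (5) give
$$\ell=\Omega\big((P-1)(\kappa+\tau)\big),\qquad256BM\ell\ge(P-1)Sk'/4.\tag{8}$$
Since $S=\Theta(b)$, (7) and (8) show that every term of $\Phi(P,m)$, except possibly $D\gamma/P+\tau$, is $O(\ell)$.

**Step 5: Obtaining the keys.** Let device $i$ hold $g$ deep keys. For each key, consider the first query of $i$ that holds it. This query hits at least $S/4$ pieces. Device $i$ first opened each of these pieces either by importing it or through (O3). One of the following cases must therefore occur.

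*Case A: for at least $g/2$ keys, at least $S/8$ pieces were imported.* The imported length is at least $gSr/16\ge gd/32$. By (5),
$$\ell\ge\tau+\Omega(g\gamma)=\tau+\Omega(D\gamma/P).$$
With Step 4, this gives $\ell=\Omega(\Phi(P,m))$.

*Case B: for at least $g/2$ keys, at least $S/8$ pieces were opened through (O3).* One query opens at most one round-$t$ key piece through (O3). Hence
$$\ell\ge gS/16=\Omega(Db/P).\tag{9}$$

Fix one of these keys, at a deep layer $j$. Trace a chain back from each of its at least $S/8$ opening queries, which use distinct samples. If a chain has no hop, device $i$ made all of its $j+1\ge n/8$ queries. Otherwise, the last hop of the chain is an import by device $i$ of a tag for that sample. One of these alternatives holds for at least $S/16$ samples.

- If it is the first, then $\ell=\Omega(Db)=\Omega(\Phi(1,1))$.
- If it is the second, then (5) gives $\ell=\Omega(b\kappa)$. Together with (7), (8) and (9), this gives $\ell=\Omega(\Phi(P,1))$.

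Each of the shapes $(P,m)$, $(P,1)$ and $(1,1)$ is feasible. Therefore $\ell=\Omega(\Phi^\star)$. ∎

### A.6 Proof of Theorem 1

Let $\theta_0=1/1400$. Replace $F_s(W)$ by $A\,F_s(W/\varrho)$, where
$$\varrho=\frac{2\varepsilon L_0}{\theta_0L},\qquad A=\frac{2\varepsilon\varrho}{\theta_0}.$$
This only rescales the weights inside each layer and the output of the last layer.

By Lemma 1, the new loss is $L$-smooth and has initial gap $O(K\varepsilon^2/L)$. Its gradient variance is $O(S\varepsilon^2)$, and is zero if $S=1$. Its gradient has norm at least $2\varepsilon$ whenever $Y_K\le1/2$.

For a small universal constant $c_1$, choose
$$K=\lfloor c_1N\rfloor,\qquad S=\max\{1,\lfloor c_1\sigma^2/\varepsilon^2\rfloor\}.$$
For $C_0$ large, $K=\Theta(N)$ and $S=\Theta(b)$. Whenever the tags are separated, Lemmas 1 and 2 show that the network satisfies (A1)–(A3), with $\Lambda$ as stated in the theorem.

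Let $T\le c_0N\Phi^\star$. Since $\Phi^\star\le\Phi(1,1)\le2Db$, Lemma 5 applies. On its event, $T_K\le T$ would imply $T=\Omega(K\Phi^\star)$ by Lemma 6. This is impossible if $c_0$ is small enough.

So fewer than $S/4$ pieces of $u_K$ are opened by step $T$. By Lemma 5(b), the output does not hold $u_K$. Hence $Y_K<1/2$ and $\|\nabla F(\hat W)\|\ge2\varepsilon$.

The event of Lemma 5 has probability at least $3/4$ over the secrets and the seed. Thus some fixed value of the secrets gives it probability at least $3/4$ over the seed alone. The tags of that value are separated, and on the resulting network $\mathbb E\|\nabla F(\hat W)\|^2\ge3\varepsilon^2$. ∎

### A.7 Proof of Theorem 2

Take a shape $(P,m)$ that attains $\Phi^\star$. We may assume $m\le b$, since replacing a larger $m$ by $b$ at most doubles $\Phi$. Split the layers into $P$ consecutive stages of at most $\lceil D/P\rceil$ layers each. Starting from $W=0$, repeat the following $\lceil4N\rceil$ times.

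1. Each pipe runs $\lceil8b/m\rceil$ fresh samples forward and then backward. Every transmitted activation and error signal is rounded with error at most $1/\Lambda$ in norm.
2. Each pipe averages its gradients and rounds the result with error at most $\varepsilon/16$.
3. The replicas of a stage divide its coordinates evenly. Each collects and averages its share, and sends the rounded result to the others. This second rounding also has total error at most $\varepsilon/16$.
4. All replicas apply $W\leftarrow W-\hat g/L$, where $\hat g$ is the common result.

**Time.** By (A3), all iterates satisfy $\|W\|\le\lceil4N\rceil(\Lambda+\varepsilon)/L$. Fixed grids with $O(\beta)$ bits per coordinate therefore suffice for every rounding.

Step 1 takes $O(Db/m)$ steps if $P=1$. If $P>1$, pipelining the samples takes
$$O\big((b/m+P)(D/P+\beta\kappa)+P\tau\big)$$
steps. Since $m\le b\le d$, each device sends and receives $O(Dd/P)$ numbers in Step 3. Streaming them to the other replicas in cyclic order takes $O(\beta D\gamma/P+\tau)$ steps, and no time if $m=1$. One iteration thus costs $O(\beta\Phi^\star)$.

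**Accuracy.** We use the standard argument of Ghadimi and Lan (2013). By (A3), $\hat g$ is within $\varepsilon/4$ of the exact mean gradient of at least $8b$ independent samples. So, given $W$,
$$\mathbb E\|\hat g-\nabla F(W)\|^2\le\frac{2\sigma^2}{8b}+\frac{\varepsilon^2}8\le\frac{\varepsilon^2}2 .$$
Smoothness gives
$$F(W-\hat g/L)\le F(W)-\frac{\|\nabla F(W)\|^2}{2L}+\frac{\|\hat g-\nabla F(W)\|^2}{2L}.$$
Let $\hat W$ be the starting point of a uniformly random iteration. Summing over the iterations yields
$$\mathbb E\|\nabla F(\hat W)\|^2\le\frac{2L\Delta}{\lceil4N\rceil}+\frac{\varepsilon^2}2\le\varepsilon^2.\qquad∎$$
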